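# Validating Collective Classification on a Cohort with No Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a network grows by waves of invitations among friends, its newest cohort often has no labeled nodes. We show that earlier cohorts can validate it, however slowly the friendship graph mixes, and we determine the optimal bound range up to a constant factor. Suppose there are $s$ random seeds, cohorts grow by a factor $b\ge 2$, and cohorts $0,\dots,m$ are labeled. At fixed confidence, the optimal range for cohort $t$ is $\Theta(p/\sqrt s)$, where $p$ is the probability that a $t$-step random walk with step correlation $1/b$ ends more than $m$ from its start. For the next cohort, $p=\left(\frac{b+1}{2b}\right)^m$. For fixed $b$ and $s$, the range vanishes if and only if $t=o(m^2)$.

## 1 Introduction

Labels take time. We learn whether a member of a network is a spammer or a loyal customer only after the member has been there a while. So the nodes we most want to classify, the newest ones, are the least likely to have labeled contemporaries. They are also unlike the older nodes, because each wave of invitations can carry the network into new communities.

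Bax, Li, Sonmez, and Cataltepe [1] validate a collective classifier by using labeled nodes from the same cohort as the nodes to be classified. They bound the error rate of a holdout classifier and add its rate of disagreement with the full classifier. Later disagreement bounds [2, 3] also need labeled examples distributed like the target examples. We ask whether a cohort can be validated when *none* of its nodes is labeled.

If the distribution of each cohort is arbitrary, it cannot. But the motivating example in [1] is friends inviting friends, and friendship is symmetric. We show that symmetry and random seeds are enough. If cohorts double in size and $v$ nodes descended from one seed are labeled, then the next cohort can be validated with range of order $v^{-\log_2(4/3)}\approx v^{-0.415}$ on every friendship graph, and no method does better. By comparison, every nonnegative weighted average of earlier cohorts' error rates has worst-case root mean square error at least of order $1/\log v$. We obtain matching bounds for every later cohort as well.

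Bounds for drifting distributions [4, 5] rely on averages of past losses and pay for the drift. Markov models of referral are standard in respondent-driven sampling, where the target is the population mean. Rohe [6] identified a threshold beyond which the sample mean converges slowly. Roch and Rohe [7] restored variance $O(1/v)$ for each fixed irreducible chain, with a constant that depends on the chain. Without a mixing assumption, that target cannot be estimated uniformly well from a fixed number of seeds, whereas ours can. Han, Jana, and Wu [8] predict Markov chains without a spectral gap, at rates that depend on the number of states. Our bounds depend on neither the gap nor the number of states.

Our tools have several antecedents. Chebyshev weights have been used to predict linear dynamical systems [9] and to accelerate ergodic averages [10]. Newman and Rivlin [11] showed that the error in approximating $x^t$ by polynomials of lower degree is comparable to a tail probability of simple random walk, and Carne [12] applied the same expansion to reversible chains. This corresponds to our limit $b\to\infty$, in which sampling noise after the seeds disappears. The new point is that the noise changes the answer by making the walk persistent. Our lower bound follows the general duality between linear estimators and hardest perturbations [13].

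The method complements that of [1]. It needs no labels in the working cohort, but it needs a model of growth. Section 3 examines which parts of the model can be relaxed.

## 2 Results

We first prove a PAC bound for an unlabeled cohort (Theorem 1). We then show that no estimator improves its range by more than a constant factor at fixed confidence (Theorem 5).

A *population* is a finite set of people with symmetric nonnegative friendship weights, each person having positive total weight. Let $P(x,x')$ be the weight of $\{x,x'\}$ divided by the total weight at $x$, and let $\mu$ be the distribution proportional to total weight. Then $\mu P=\mu$, and $P$ is self-adjoint on $L^2(\mu)$, with eigenvalues in $[-1,1]$. Each person has an input, a label $y\in\{0,1\}$, and links to a fixed base network.

The network grows by cohorts $C_0,C_1,\dots$ of sizes $n_k=\lceil sb^k\rceil$, where $s\ge1$ is an integer and $b>1$. The $s$ seeds in $C_0$ are drawn i.i.d. from $\mu$. Each node of $C_k$ is generated independently, by selecting an inviter $x$ uniformly from $C_{k-1}$ and drawing a person from $P(x,\cdot)$. The node is linked to its inviter. So each cohort is i.i.d. given the earlier ones, as in Corollary 5 of [1]. As in [6, 7], a person drawn twice counts as two nodes.

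Fix $1\le m<t$. The labeled validation set is $V=C_0\cup\dots\cup C_m$, and the working set is $W=C_t$. Let $g^*$ be any classifier based on the full network. Following [1], the holdout classifier $g_\emptyset$ classifies a node by adding it alone to the base network, so whether it errs is a fixed function of the person. (Corollary 9 lets it use inviters too.) Let
$$r_k=Pr_{C_k}\{g_\emptyset\ne y\},\qquad d=Pr_W\{g^*\ne g_\emptyset\},$$
where the probabilities are over the specific nodes in each set. We can compute $r_0,\dots,r_m$ and $d$. An *estimator* is any function, possibly randomized, of the network's inputs, links, and known labels.

Define
$$\rho=b^{-1/2},\qquad \kappa=\frac{1+\rho^2}{2}=\frac{b+1}{2b},\qquad \beta=\frac{\kappa}{1-\kappa}=\frac{b+1}{b-1}.$$
Note that $\kappa^2-\rho^2=(1-\kappa)^2$, and that $\beta\le3$ when $b\ge2$. Let $\sigma_1,\sigma_2,\dots\in\{-1,1\}$ be the steps of a persistent random walk [14]: $\sigma_1$ is uniform, and each later step repeats the previous one with probability $\kappa$. Let
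$$S_t=\sigma_1+\dots+\sigma_t,\qquad p=p(m,t)=Pr\{|S_t|>m\}.$$

**Theorem 1** *There are explicit weights $u_1,\dots,u_m$, depending only on $b$, $m$, and $t$, such that $\hat r=r_0+\sum_{k=1}^m u_k(r_k-r_0)$ satisfies*
$$E(\hat r-r_t)^2\le \frac{20\beta^2p^2}{s} \tag{1}$$
*for every population and holdout classifier. For every $g^*$ and $\delta>0$,*
$$Pr\left\{\left|Pr_W\{g^*\ne y\}-\hat r\right|>\frac{5\beta p}{\sqrt{s\delta}}+d\right\}\le\delta, \tag{2}$$
*where the outer probability is over the growth of the network.*

The proof uses three lemmas. The first turns the choice of weights into a problem about polynomials. Write $[f]_k$ for the average of a function $f$ over $C_k$. For a real polynomial $A(z)=\sum_{k=0}^t a_kz^k$, let
$$A_j(z)=\sum_{k\ge j}a_kz^{k-j},\qquad N_A(\lambda)=\Big(\sum_{j=0}^t\rho^{2j}A_j(\lambda)^2\Big)^{1/2}.$$

**Lemma 2** *Let $f$ map people to $[0,1]$, and let $f^\circ=f-E_\mu f$. If $A(1)=0$, then*
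$$E\Big(\sum_k a_k[f]_k\Big)^2\le\frac1s\sum_{j=0}^t\rho^{2j}\|A_j(P)f^\circ\|_\mu^2\le\frac1{4s}\max_{\lambda\in[-1,1]}N_A(\lambda)^2. \tag{3}$$
*The first inequality requires only $\mu P=\mu$.*

*Proof of Lemma 2.* Let $f_j=A_j(P)f^\circ$, so that $a_jf^\circ=f_j-Pf_{j+1}$. Since $A(1)=0$,
$$\sum_k a_k[f]_k=\sum_k a_k[f^\circ]_k=[f_0]_0+\sum_{j=1}^t\big([f_j]_j-[Pf_j]_{j-1}\big).$$
Given the cohorts before $C_j$, term $j$ is a centered average of $n_j$ i.i.d. values of $f_j$. So the terms are orthogonal. Every node has marginal distribution $\mu$, so term $j$ has second moment at most $\|f_j\|_\mu^2/n_j$. This gives the first inequality. For the second, expand $f^\circ$ in orthonormal eigenvectors of $P$ and use $\|f^\circ\|_\mu^2\le1/4$. $\square$

The next lemma bounds $N_A$ by the size of a single polynomial on an interval. Define $G_0=0$, $G_1=1$, and $G_{k+1}(x)=xG_k(x)-\rho^2G_{k-1}(x)$. For $k\ge1$, $G_k$ is monic of degree $k-1$, and by induction
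$$(z-\rho^2/z)\,G_k(z+\rho^2/z)=z^k-(\rho^2/z)^k. \tag{4}$$

**Lemma 3** *Suppose $a_0=0$ and $Q=\sum_k a_kG_k$ satisfies $|Q|\le\Gamma$ on $[-2\kappa,2\kappa]$. Then $N_A\le\sqrt5\,\Gamma$ on $[-1,1]$.*

*Proof of Lemma 3.* By continuity, we may assume $|\lambda|\ne\rho$. By Equation 4,
$$L(z):=A(z)-A(\rho^2/z)=(z-\rho^2/z)\,Q(z+\rho^2/z).$$
Consider $R(z)=zL(z)/(z-\lambda)$ on the circle $z=\rho e^{\mathrm i\theta}$. There, $z+\rho^2/z\in[-2\kappa,2\kappa]$, $|z^2-\rho^2|=2\rho^2|\sin\theta|$, and $|z-\lambda|\ge\rho|\sin\theta|$. So $|R|\le2\rho\Gamma$. By Parseval's identity, the Laurent coefficients $R_j$ on this circle satisfy $\sum_j\rho^{2j}R_j^2\le4\rho^2\Gamma^2$.

If $|\lambda|<\rho$, then $z/(z-\lambda)=\sum_{i\ge0}(\lambda/z)^i$. So $R_j=A_j(\lambda)$ for $j\ge0$, and $N_A(\lambda)\le2\rho\Gamma$.

If $|\lambda|>\rho$, then $z/(z-\lambda)=-\sum_{i\ge1}(z/\lambda)^i$. So $R_j=A_j(\lambda)-\lambda^{-j}L(\lambda)$ for $j\ge0$. Since $|\lambda+\rho^2/\lambda|\le2\kappa$, we have $|L(\lambda)|\le|\lambda|(1-\rho^2/\lambda^2)\Gamma$. By the triangle inequality,
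$$N_A(\lambda)\le2\rho\Gamma+\frac{|L(\lambda)|}{\sqrt{1-\rho^2/\lambda^2}}\le\Big(2\rho+\sqrt{1-\rho^2}\Big)\Gamma\le\sqrt5\,\Gamma.\quad\square$$

The third lemma connects $G_t$ to the walk. Substitute $x=\kappa(\zeta+1/\zeta)$, and define $\gamma_k=\gamma_{-k}$ and $\Gamma$ by
$$G_t(x)=\sum_k\gamma_k\zeta^k,\qquad \Gamma=\sum_{|k|\ge m}\gamma_k=2\sum_{k>m}\gamma_{k-1}.$$
For signs $\sigma$ and $\sigma'$, let $K(\sigma,\sigma')$ be $\kappa$ if they agree and $1-\kappa$ otherwise. Let $M$ be the $2\times2$ matrix with entries $M_{\sigma,\sigma'}=K(\sigma,\sigma')\zeta^{\sigma'}$, and write $\operatorname{tr}M^t=\sum_kc_k\zeta^k$. The coefficients $c_k$ will be needed for the lower bound.

**Lemma 4** *For all $k$, $\gamma_k\ge0$ and $c_k\ge\gamma_{k-1}/(2\beta^2)$. Also, $p\le\Gamma\le2\beta p$.*

*Proof of Lemma 4.* The matrix $M$ has trace $x$ and determinant $2\kappa-1=\rho^2$. By the Cayley–Hamilton theorem, $M^t=G_t(x)M-\rho^2G_{t-1}(x)I$. Compare coefficients of $\zeta^k$ in entry $(-1,1)$, expanding $M^t$ as a sum over paths:
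$$(1-\kappa)\gamma_{k-1}=2E\big[K(-1,\sigma_1)\,\mathbf 1\{S_t=k,\ \sigma_t=1\}\big].$$
Since $1-\kappa\le K\le\kappa$,
$$2Pr\{S_t=k,\ \sigma_t=1\}\le\gamma_{k-1}\le2\beta\,Pr\{S_t=k\}. \tag{5}$$
Entry $(1,-1)$ likewise gives $2Pr\{S_t=k,\ \sigma_t=-1\}\le\gamma_{k+1}$. Summing over $k>m$ gives
$$p\le\sum_{k>m}(\gamma_{k-1}+\gamma_{k+1})\le\Gamma\le2\beta p.$$
Expanding the trace over paths gives
$$c_k=2E\big[K(\sigma_t,\sigma_1)\mathbf 1\{S_t=k\}\big]\ge2(1-\kappa)Pr\{S_t=k\}.$$
Apply Inequality 5 and $1-\kappa\ge1/(2\beta)$. $\square$

*Proof of Theorem 1.* The sum $\sum_{|k|<m}\gamma_k\zeta^k$ is a polynomial in $x$ of degree less than $m$. Define the weights by
$$\sum_{|k|<m}\gamma_k\zeta^k=\sum_{k=1}^mu_kG_k(x). \tag{6}$$
Points $x\in[-2\kappa,2\kappa]$ correspond to $|\zeta|=1$, so $|G_t-\sum_ku_kG_k|\le\Gamma$ on that interval. By Lemma 3, $\tilde A(z)=z^t-\sum_ku_kz^k$ has $N_{\tilde A}\le\sqrt5\,\Gamma$. In particular, $|\tilde A(1)|\le\sqrt5\,\Gamma$.

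Let $A=\tilde A-\tilde A(1)$. Then $A(1)=0$, $N_A\le2\sqrt5\,\Gamma$, and $\sum_ka_kr_k=r_t-\hat r$. Apply Lemma 2 to the error indicator of $g_\emptyset$ to get $E(\hat r-r_t)^2\le5\Gamma^2/s$. Lemma 4 then gives Inequality 1.

As in Lemma 2 of [1], the error rates of $g^*$ and $g_\emptyset$ over $W$ differ by at most $d$. So Chebyshev's inequality gives Inequality 2. $\square$

The estimator $\hat r$ is linear, and it ignores who invited whom. The next theorem shows that these restrictions cost only a constant factor.

**Theorem 5** *There is an absolute constant $c>0$ with the following property. For all $b$, $s$, $m$, and $t$, there is a population, with classifiers $g^*=g_\emptyset$, on which every estimator $\tilde r$ has*
$$Pr\left\{|\tilde r-r_t|>\frac{c\,p}{\beta^3\sqrt s}\right\}\ge\frac15.$$

We will construct a small perturbation that leaves every label in $V$ unchanged but moves $r_t$. This takes two more lemmas.

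**Lemma 6** *The sequence $\gamma_{1-t},\gamma_{3-t},\dots,\gamma_{t-1}$ is positive and log-concave. All other $\gamma_k$ are zero.*

*Proof of Lemma 6.* The recurrence for $G_k$ gives $\sum_{n\ge0}G_{n+1}(x)z^n=1/(1-xz+\rho^2z^2)$. With $X=\kappa z\zeta$ and $Y=\kappa z/\zeta$, this equals
$$\frac1{(1-X)(1-Y)-\beta^{-2}XY}=\sum_{i,j\ge0}D(i,j)X^iY^j,\qquad D(i,j)=\sum_{l\ge0}\binom il\binom jl\beta^{-2l}.$$
So the nonzero coefficients are $\gamma_{i-j}=\kappa^{t-1}D(i,j)$, for $i+j=t-1$.

Walkup [15] proved that if nonnegative sequences $(x_l)$ and $(y_l)$ are log-concave without internal zeros, then so is $\sum_l\binom il x_ly_{i-l}$, as a sequence in $i$. Taking $x_l=\binom jl\beta^{-2l}$ and $y_l=1$ shows that $D$ is log-concave in $i$. By symmetry, it is log-concave in $j$.

Since $\binom il=\binom{i+1}l\big(1-\frac l{i+1}\big)$, the $2\times2$ minors from consecutive rows of Pascal's matrix are nonnegative. The Cauchy–Binet formula therefore gives
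$$D(i-1,j+1)D(i,j)\le D(i-1,j)D(i,j+1),$$
$$D(i+1,j-1)D(i,j)\le D(i+1,j)D(i,j-1).$$
Multiply these inequalities and use log-concavity in each variable to get $D(i-1,j+1)D(i+1,j-1)\le D(i,j)^2$. $\square$

**Lemma 7** *There are finitely many $\lambda_1,\lambda_2,\ldots\in[-1,1]$, real $\nu_i$ with $\sum_i|\nu_i|=1$, and real $h_0,\dots,h_t$ with $\sum_jb^jh_j^2\le\beta^2$, such that $\alpha_j=h_j+\sum_i\nu_i\lambda_i^j$ satisfies*
$$\alpha_0=\dots=\alpha_m=0,\qquad \alpha_t\ge\frac p{32\beta^2}. \tag{7}$$

*Proof of Lemma 7.* Let $k_0$ be the least integer above $m$ with the parity of $t$, and let $e_i=\gamma_{k_0-1+2i}$ for $i\ge0$. Then $\sum_ie_i=\Gamma/2$. By Lemma 6 and the symmetry of $(\gamma_k)$, the sequence $(e_i)$ is log-concave and nonincreasing, with $e_0>0$.

Let $\ell\ge1$ be the least index with $e_\ell\le e_0/2$. Log-concavity gives $e_{i+\ell}\le e_i/2$, so $\Gamma/2\le2\ell e_0$. Hence
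$$\sum_{i=0}^{\ell-1}\frac{i+1}\ell\, e_i\ge\frac{\ell e_0}4\ge\frac\Gamma{16}. \tag{8}$$
For $\zeta=e^{\mathrm i\phi}$, define the shifted Fejér kernel
$$F(\phi)=\zeta^{-(k_0+2\ell-2)}\sum_{|j|<\ell}\Big(1-\frac{|j|}\ell\Big)\zeta^{-2j}.$$
It is a nonnegative combination of powers $\zeta^{-k}$ with $k\ge k_0$. For $0\le i<\ell$, the coefficient of $\zeta^{-(k_0+2i)}$ is $(i+1)/\ell$. Its modulus is $\sin^2(\ell\phi)/(\ell\sin^2\phi)$, which has mean one and is at most $1/|\sin\phi|$.

For $|\zeta|>1$, let $\Psi(\zeta)$ be the solution of
$$z+\rho^2/z=\kappa(\zeta+1/\zeta),\qquad |z|>\rho.$$
The map $z\mapsto z+\rho^2/z$ takes $\{|z|>\rho\}$ conformally onto the complement of $[-2\rho,2\rho]$, preserving the upper and lower half-planes. So $\Psi$ is analytic, has a simple pole at infinity, and extends continuously to $|\zeta|=1$. Define
$$\alpha_j=\frac1{2\pi}\int_{-\pi}^{\pi}\Psi(e^{\mathrm i\phi})^jF(\phi)\,d\phi. \tag{9}$$

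The Laurent series of $\Psi^j$ has real coefficients and no power above $\zeta^j$. So $\alpha_j$ is real, and it is zero for $j\le m$. The eigenvalues of $M$ are $\Psi$ and $\rho^2/\Psi$, so $\Psi^t=\operatorname{tr}M^t-(\rho^2/\Psi)^t$. The last term has only negative powers of $\zeta$, so it contributes nothing to $\alpha_t$. By Lemma 4 and Inequality 8,
$$\alpha_t\ge\sum_{i=0}^{\ell-1}\frac{i+1}\ell\, c_{k_0+2i}\ge\frac\Gamma{32\beta^2}\ge\frac p{32\beta^2}.$$

It remains to write $\alpha_j$ in the stated form. Split the integral in Equation 9 into two parts, and take the real part of each.

Where $\kappa|\cos\phi|\ge\rho$, the value of $\Psi$ lies in $[-1,1]$. Since $|F|$ has mean one, this part contributes to $(\alpha_0,\dots,\alpha_t)$ a vector in the convex hull of the compact set $\{\pm(1,\lambda,\dots,\lambda^t):\lambda\in[-1,1]\}$. Writing that vector as a finite convex combination gives the $\nu_i$ and the $\lambda_i$, which need not be distinct.

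Let $h_j$ be the contribution from $\kappa|\cos\phi|<\rho$. There, $|\sin\phi|>(1-\kappa)/\kappa$, so $|F|\le\beta$. Also, $\Psi=\rho e^{\mathrm i\theta}$ with $\rho\cos\theta=\kappa\cos\phi$, and $\theta$ traverses $(-\pi,0)\cup(0,\pi)$ once. Since $\rho\le\kappa$,
$$\Big(\frac{d\phi}{d\theta}\Big)^2=\frac{\rho^2-\kappa^2\cos^2\phi}{\kappa^2-\kappa^2\cos^2\phi}\le1.$$
So the numbers $\rho^{-j}h_j$ are real parts of Fourier coefficients of a function of $\theta$ bounded by $\beta$. Bessel's inequality gives $\sum_jb^jh_j^2\le\beta^2$. $\square$

*Proof of Theorem 5.* We start with a Gaussian population and make it finite at the end. Use the values from Lemma 7, and set $\lambda_0=0$. A person is a vector $(\xi_0,\xi_1,\dots)$, standard normal under $\mu$. An invitee has coordinates $\lambda_i\xi_i+\sqrt{1-\lambda_i^2}\,\xi_i'$, where the $\xi_i'$ are fresh standard normals. Let
$$Y=\sum_{i\ge1}|\nu_i|^{1/2}\xi_i,\qquad y=\mathbf 1\{Y+\xi_0>0\}.$$
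All inputs are equal, there are no links to the base network, and both classifiers output 0. So an estimator sees only the forest of invitations and the labels in $V$.

Condition on the forest and on the estimator's randomness. The labels are then functions of a standard normal vector $\omega$, consisting of the seeds' coordinates and all the fresh normals. At each node, $Y$ is standard normal. The values of $\xi_0$ are independent across nodes and independent of all values of $Y$.

Let $H$ be the shift of $\omega$ that adds $\operatorname{sign}(\nu_i)|\nu_i|^{1/2}$ to coordinate $i\ge1$ of every seed, and adds $h_j$ to coordinate 0 of every node in $C_j$. It adds exactly $\alpha_j$ to $Y+\xi_0$ at every node of $C_j$, and
$$\|H\|^2=s+\sum_jn_jh_j^2\le3s\beta^2.$$
Set
$$\tau=\frac{p}{128\beta^3\sqrt s},\qquad \epsilon=\frac{\tau}{40000},\qquad \omega'=\omega+\frac{\tau}{\alpha_t}H.$$
By Lemma 7, $\|\omega'-\omega\|\le1/2$, so the distributions of $\omega$ and $\omega'$ are within total variation distance $0.2$. The two vectors give the same labels on $V$, and hence the same estimate. But $r_t(\omega')-r_t(\omega)$ is the fraction $\Delta$ of nodes in $W$ with $Y+\xi_0\in(-\tau,0]$. Let $q=Pr\{|\tilde r-r_t|>\epsilon\}$. We show that $q\ge1/4$.

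Suppose $n_t\tau\ge20000$. Since $Pr\{|Y|>2\}<0.05$, Markov's inequality shows that with probability at least $0.9$, at least half of $W$ has $|Y|\le2$. Given the values of $Y$, nodes count toward $\Delta$ independently. Those with $|Y|\le2$ count with probability at least $\tau/250$, because the normal density exceeds $1/250$ on $[-3,3]$. So on that event the expected count is at least $n_t\tau/500\ge40$. By Chebyshev's inequality, the count exceeds half its expectation with probability at least $0.9$. Thus $Pr\{\Delta>2\epsilon\}\ge0.8$.

When $\Delta>2\epsilon$, the estimate misses by more than $\epsilon$ at $\omega$ or at $\omega'$. So $0.8\le2q+0.2$, and $q\ge0.3$.

Suppose instead that $n_t\tau<20000$, so $1/n_t>2\epsilon$. Select one node of $W$, and condition on everything except its $\xi_0$. The estimate misses for at least one of the node's two possible labels. The label is 1 with probability $\Phi(Y)$, where $\Phi$ is the normal cdf, and $\Phi(Y)$ is uniform on $[0,1]$. So $q\ge E\min\{\Phi(Y),1-\Phi(Y)\}=1/4$.

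Finally, replace each $\xi_i$ by $N^{-1/2}$ times a sum of $N$ signs. An invitee independently keeps each of these signs with probability $(1+\lambda_i)/2$ and flips it otherwise. This defines a finite population with symmetric $P$ and uniform $\mu$. In both populations, coordinate $i$ has covariance $\lambda_i^k$ between nodes at distance $k$ in the forest, and covariance zero between trees. By the central limit theorem, the joint distribution of the labels converges to its Gaussian counterpart as $N\to\infty$. There are finitely many forests and labelings, so for large $N$ the total variation distance is below $1/20$ for every forest. Every estimator then misses by more than $\epsilon$ with probability at least $1/5$. $\square$

Let $\epsilon^*$ be the optimal range: the infimum of those $\epsilon$ for which some estimator has $Pr\{|\tilde r-r_t|>\epsilon\}\le\delta$ for every population and holdout classifier.

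**Corollary 8** *Fix $0<\delta<1/5$. Then $\epsilon^*=\Theta(p/\sqrt s)$, uniformly over $b\ge2$, $s$, $m$, and $t$. In particular, for $t=m+1$,*
$$\epsilon^*=\Theta\left(\frac1{\sqrt s}\Big(\frac{b+1}{2b}\Big)^m\right).$$
*For fixed $b>1$ and $s$, as $m\to\infty$, $\epsilon^*\to0$ if and only if $t=o(m^2)$.*

*Proof of Corollary 8.* The first claim combines Theorems 1 and 5. If $t=m+1$, then $|S_t|>m$ exactly when the walk never turns, so $p=\kappa^m$.

For the last claim, the two theorems show that $\epsilon^*\to0$ if and only if $p\to0$. Since $E\sigma_i\sigma_j=b^{-|i-j|}$, we have $ES_t^2\le\beta t$, so $p\le\beta t/m^2$. Conversely, $S_t/\sqrt{\beta t}$ converges to a standard normal, by the central limit theorem for finite Markov chains. So $p$ stays away from zero along any sequence on which $t/m^2$ does. $\square$

A holdout classifier that keeps some invitation links may disagree less with $g^*$. The next corollary lets it use a node's chain of inviters. When $t=m+1$, it may use their labels too.

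**Corollary 9** *Let $\ell<m$. Suppose that, for nodes in cohorts $k\ge\ell$, whether $g_\emptyset$ errs is a fixed function of the people at the node and at its $\ell$ nearest ancestors. Apply the estimator for $(m-\ell,t-\ell)$ to $r_\ell,\dots,r_m$. Then Theorem 1 holds with $p(m-\ell,t-\ell)/(1-\rho)$ in place of $p$.*

*Proof of Corollary 9.* Let $f(x)$ be the probability of an error at the end of an $\ell$-step chain of invitations from $x$. Let $E_j$ denote expectation given the growth through $C_j$. The ancestor in $C_j$ of any later node is uniform over $C_j$. So $E_kr_{k+\ell}=[f]_k$, and
$$r_{k+\ell}=[f]_k+\sum_{i=1}^\ell Z_{k,i},\qquad Z_{k,i}=E_{k+i}\,r_{k+\ell}-E_{k+i-1}\,r_{k+\ell}.$$
Given the cohorts before $C_{k+i}$, the term $Z_{k,i}$ is a centered average of $n_{k+i}$ i.i.d. values in $[0,1]$. For fixed $i$, these terms are orthogonal, so
$$E\Big(\sum_ka_kZ_{k,i}\Big)^2\le\frac{\rho^{2i}N_A(0)^2}{4s}.$$
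With Lemma 2, the root mean square of $\sum_ka_kr_{k+\ell}$ is at most $(1+\rho+\dots+\rho^\ell)\max N_A/(2\sqrt s)$. Finish as in the proof of Theorem 1. $\square$

## 3 Analysis, Application Requirements, and Extensions

This section compares the bound to simple averaging, examines its dependence on $\delta$, and relaxes the requirements on seeds and symmetry.

Equation 6 generally gives some negative weights, and nonnegative weights cannot achieve the same rate. Let $t=m+1$. Take two people with opposite labels, a constant classifier, and a symmetric $P$ with second eigenvalue $\lambda=m/(m+1)$. If $\tilde r=\sum_{k\le m}w_kr_k$, with fixed $w_k\ge0$ summing to one, then
$$\big|E[\tilde r-r_t\mid C_0]\big|=\big|r_0-\tfrac12\big|\Big(\sum_kw_k\lambda^k-\lambda^t\Big)\ge\big|r_0-\tfrac12\big|\,\lambda^m(1-\lambda).$$
So the root mean square error is at least $1/(2e(m+1)\sqrt s)$. In Theorem 1 it is exponentially small in $m$.

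The range in [1] grows like $\sqrt{\ln(1/\delta)}$, while ours grows like $1/\sqrt\delta$. No bound proportional to $p$ that holds uniformly over $b\ge2$ and $m$ can avoid this.

**Proposition 10** *Let $\delta\le1/28$, $s=1$, and $t=m+1\ge\delta^{-1/2}$. For all sufficiently large $b$, $\epsilon^*\ge p/(340\sqrt\delta)$.*

*Proof of Proposition 10.* Let $\eta=28\delta$. The people are $0,\dots,t$, with equal inputs and no links to the base network. For $0\le k<t$, give $\{k,k+1\}$ weight $w_k=\eta(k+1)^{-2}+(t-k)^{-2}$. Only person $t$ has label 1, and the classifier outputs 0. Then $\mu(0)=w_0/(2\sum_kw_k)\ge\eta/7=4\delta$.

Let $x_k=\frac12\ln(w_k/w_{k-1})$, so that $|x_k|\le\max\{1/k,1/(t-k)\}$. Using $\cosh x\le e^{x^2/2}$, $w_0\le2\eta$, and $w_m\ge1$,
$$q:=P^t(0,t)=\prod_{k=1}^m\frac{e^{x_k}}{2\cosh x_k}\ge2^{-m}e^{-\pi^2/6}\sqrt{w_m/w_0}\ge\frac{2^{-m}}{8\sqrt\eta}.$$
If the seed is person 0, then $r_t\to q$ in probability as $b\to\infty$. In that case the estimator's data have the same distribution as in a population whose labels are all 0. An estimator with range $q/4$ must output at most $q/4$ on such data with probability at least $1-\delta$. For large $b$, it therefore fails on our population with probability at least $4\delta(\frac12-\delta)>\delta$. So $\epsilon^*\ge q/4$. Finally, $p=\kappa^m\le2^{1-m}$ for large $b$. $\square$

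To apply Theorem 1, the base network and holdout classifier must be independent of the invitation process. The full classifier may be trained on everything. Cohort sizes may be any fixed values with $n_k\ge sb^k$.

The seeds need not be independent or distributed exactly according to $\mu$. If each seed has marginal distribution at most $\Lambda\mu$, then so does every node. The proof of Lemma 2, with Jensen's inequality for the seed term, then gives Theorem 1 with $\Lambda$ in place of $1/s$. For the next cohort and $b\ge2$, an additional $O(\log(\Lambda s))$ labeled cohorts make up the difference.

Symmetry cannot be dropped entirely. Let people be uniform strings of $t+1$ bits, with equal inputs and a constant classifier. Label each string by its first bit, and let it invite its cyclic shift. Then $\mu P=\mu$, but $r_t$ is a weighted average of $s$ fair bits that are independent of everything observed. Every estimator has mean squared error at least $1/(4s)$, however large $m$ is.

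However, a little symmetry is enough for exponential decay. For any transition matrix $P$ with $\mu P=\mu$, the *numerical range* is the set of values $\langle Pf,f\rangle_\mu$ over complex $f$ with $\|f\|_\mu=1$. It lies in the closed unit disk.

**Theorem 11** *Let $\Omega$ be a compact convex proper subset of the closed unit disk, and let $\Omega_b=\Omega\cup\{|z|\le\rho\}$. The logarithmic capacity of $\Omega_b$ is less than one. For every $\vartheta$ above that capacity, there is a constant $c'=c'(\Omega,b,\vartheta)$ with the following property. For every $m$, there is an estimator $\hat r$ such that*
$$E(\hat r-r_{m+1})^2\le c'\vartheta^{2m}/s$$
*whenever $\mu P=\mu$ and the numerical range of $P$ lies in $\Omega$.*

*Proof of Theorem 11.* Being convex and proper, $\Omega$ misses a point of the unit circle. So $\Omega_b$ lies in the disk with a small cap removed, which has capacity less than one.

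We may assume that $\Omega$ contains 1 and is symmetric about the real axis, since the numerical range has both properties. We use two standard facts [16, Chapter 5]. Capacity is continuous along decreasing sequences of compact sets. Also, the capacity of a compact set is the limit of the $t$th root of the least supremum norm of a monic polynomial of degree $t$ on that set. So on a fixed neighborhood of $\Omega_b$, there are real monic polynomials $A$ of each degree $t=m+1$ with $|A|=O(\vartheta^t)$.

Take a fixed cycle in this neighborhood that avoids $\Omega_b$ and winds once around it. On the cycle, $|\zeta|\ge\rho'$ for some $\rho'>\rho$. For $z\in\Omega$,
$$|A_j(z)|=\left|\frac1{2\pi\mathrm i}\oint\frac{A(\zeta)\,d\zeta}{\zeta^j(\zeta-z)}\right|=O\big(\vartheta^t(\rho')^{-j}\big).$$
The same bound holds after we subtract $A(1)$ from $A$. Crouzeix and Palencia [17] proved that the norm of a polynomial in an operator is at most $1+\sqrt2$ times its supremum on the numerical range. Apply this to each $A_j(P)$ in the first inequality of Lemma 2, with $\hat r=-\sum_{k\le m}a_kr_k$, and sum the geometric series. $\square$

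For example, suppose a fixed fraction $\eta>0$ of invitations follow symmetric friendships with stationary distribution $\mu$, and the rest follow any process that preserves $\mu$. Then the numerical range has imaginary parts at most $1-\eta$ in absolute value, so Theorem 11 applies. The theorem also explains the constant $\kappa$. It is the capacity of the union of $[-1,1]$, which accounts for drift between cohorts, and the disk of radius $b^{-1/2}$, which accounts for sampling noise.

Two questions remain open. One is the optimal dependence on $\delta$ when $b$ is fixed and $m$ grows, since Proposition 10 takes $b$ large. The other is how the range changes when each person can join only once.
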